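\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\SET}{\mathbb{S}}
\newcommand{\CMP}{\mathbb{C}}
\newcommand{\BIGO}{\mathcal{O}}
\newcommand{\IMG}{\mathbf{i}}
\newcommand{\HET}{^{\mathrm{H}}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\DIAG}[1]{\mathrm{diag}(#1)}

\title{A Short Analysis of Robust Compressive Phase Retrieval\\ with Sparse-Graph Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the recovery of a quantized $K$-sparse signal $\vect{s}\in\CMP^n$, with $K=\beta n^\delta$, from noisy intensities $y_i=|\vect{a}_i\HET\vect{s}|^2+w_i$. Yin, Lee, Pedarsani and Ramchandran gave two schemes that recover all but an arbitrarily small fraction of the non-zero entries with probability $1-\BIGO(1/K)$. Their almost-linear scheme takes $\Theta(K\log n)$ measurements and $\Theta(n\log n)$ time, and their sublinear scheme takes $\Theta(K\log^3 n)$ of each. We give a short proof of both theorems, for the same measurement designs and decoders. It rests on two elementary lemmas and Bernstein's inequality, and uses no density evolution, giant component theorem or Hanson--Wright inequality. The same proof lowers the failure probability to $\BIGO(1/n)$ and shows that $\Theta(K\log n\log\log n)$ measurements and operations suffice for the sublinear scheme.
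\end{abstract}

\section{Introduction}

\subsection{Problem Formulation}\label{sec:model}
In noisy compressive phase retrieval, one designs a matrix $\mat{A}\in\CMP^{m\times n}$ with rows $\vect{a}_i\HET$ and observes
\[
y_i=|\vect{a}_i\HET\vect{s}|^2+w_i,\qquad i\in[m]=\{1,\dots,m\}.
\]
We work in the model of Yin, Lee, Pedarsani and Ramchandran \cite{YLPR}. The unknown signal $\vect{s}$ is fixed, has $K=\beta n^\delta$ non-zero entries with $\delta\in(0,1)$, and takes its values in
\[
\SET=\{0\}\cup\{u\varepsilon\omega:\ u\in[L_m],\ \omega^{L_p}=1\}.
\]
The real noise variables $w_i$ have mean zero and are independent of each other and of $\mat{A}$. They are sub-exponential, say $\EXP\, e^{|w_i|/\nu}\le 2$, and $\mu$ denotes an upper bound on $\EXP|w_i|$. A decoder \emph{recovers a fraction $1-p$} of $\vect{s}$ if its output consists of at least $(1-p)K$ indices $l$ from the support of $\vect{s}$, with the values $\omega_0s_l$ for one common $\omega_0$ of modulus one. No wrong entry is allowed.

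The parameters $p,\beta,\delta,\varepsilon,L_m,L_p,\mu,\nu$ are constants, and $n$ is large. An arithmetic operation, or a look-up in the stored design, costs one unit of time.

As in \cite{YLPR}, the quantization step should be large compared with the noise. We assume
\begin{equation}\label{eq:snr}
\mu<\Delta/24,\qquad\text{where }\ \Delta=2\varepsilon^2\sin\frac{\pi}{\max\{L_p,6\}}\le\varepsilon^2 .
\end{equation}
This is weaker than the condition used there.\footnote{Lemma 1 of \cite{YLPR}, as restated in its appendix, needs a threshold $t_0$ with $\mu<t_0<\zeta\phi$. There $\zeta\le1/64$, and $\phi$ is a lower bound on the non-zero values of $\|\vect{x}\vect{x}\HET-\hat{\vect{x}}\hat{\vect{x}}\HET\|_F$ for $\vect{x},\hat{\vect{x}}\in\SET^n$. Comparing $\varepsilon\vect{e}_1$ with $\vect{0}$, and $\varepsilon(\vect{e}_1+\vect{e}_2)$ with $\varepsilon(\vect{e}_1+e^{2\pi\IMG/L_p}\vect{e}_2)$, gives $\phi\le\sqrt2\Delta$. Hence $\zeta\phi<\Delta/24$.} It can also be enforced at any noise level, by taking each measurement a constant number $r$ of times and averaging. The averaged noise obeys the same sub-exponential bound, by convexity. Its mean absolute value is at most $\nu\sqrt{2/r}$, because $\EXP\, w_i^2\le2\nu^2$.

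\subsection{Main Contributions}
The two schemes in this paper, and the bounds in the first two columns of Table~\ref{tab}, are due to \cite{YLPR}. Our contribution is a simpler analysis, which also gives the third column.

\begin{table}[h]
\centering
\caption{Complexity of the schemes. The parameter $Q$ is defined in Section~\ref{sec:sub}.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\hline
 & almost-linear & sublinear, $Q=\Theta(\log^2n)$ & sublinear, $Q=\Theta(\log\log n)$\\
\hline
samples & $\Theta(K\log n)$ & $\Theta(K\log^3n)$ & $\Theta(K\log n\log\log n)$\\
time & $\Theta(n\log n)$ & $\Theta(K\log^3n)$ & $\Theta(K\log n\log\log n)$\\
\hline
\end{tabular}
\end{table}

The original proof has three parts. We replace two and remove the third.
\begin{enumerate}
\item It imports the noiseless PhaseCode theorem \cite{PhaseCode}, which is proved by finding a giant component and then tracking the later iterations by density evolution. We show by one union bound that the first two stages of the decoder already recover a fraction $1-p$ (Lemma~\ref{lem:graph}).
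\item It analyzes an energy test through a complex Hanson--Wright inequality and a comparison of second and fourth moments. We look at one matrix entry and flip two signs (Lemma~\ref{lem:energy}).
\item It shows that an index can be read in the presence of other non-zero entries, using Hanson--Wright again and a bound on the number of those entries. In the first two stages only isolated entries have to be located, so this estimate is not needed.
\end{enumerate}
The theorems of \cite{YLPR} leave their constants unspecified, and we do not optimize ours. We use $\BIGO(p^{-2}\log(1/p))K$ groups of measurements. Density evolution gives much better numerical constants.

\section{Related Work}

\subsection{Previous Works on Robust Phase Retrieval}
The closest works are \cite{YLPR} and the journal paper \cite[Section VII]{PhaseCode}, which contains the same two complexity bounds. Linking isolated entries into a giant component through measurements of pairs goes back to the noiseless SUPER algorithm of Cai, Bakshi, Jaggi and Chen \cite{SUPER}, who obtain the size of that component from the Erd\H{o}s--R\'enyi theorem.

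Other approaches use different measurements. Iwen, Viswanathan and Wang \cite{IVW1,IVW2} compose a stable phase retrieval method with a compressed sensing method. The reduction is short, but it invokes a recovery theorem for each half, and its sublinear version takes $\BIGO(K\log^5n)$ measurements and $\BIGO(K\log^6n)$ time. Nakos \cite{Nakos} and Li and Nakos \cite{LiNakos} recover approximately sparse signals from exact magnitudes in sublinear time, building on heavy-hitter sketches.

The devices in our proof are familiar. Small-ball estimates were used for phase retrieval by Eldar and Mendelson \cite{EM}, and Krahmer and Liu \cite{KL} showed the benefit of random zeros in the measurement vectors. Isolating part of a quadratic form by a four-term signed sum is a form of decoupling, as in \cite{CTV}. Passing to an independent model and paying for the conditioning is the idea of the Poisson approximation for balls and bins \cite[Chapter 5]{MU}. It is folklore that a graph has a large component if any two large vertex sets are joined by an edge.

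\subsection{PhaseCode Algorithm}\label{sec:phasecode}
Both schemes use the architecture of \cite{PhaseCode}. The $n$ coordinates are called \emph{balls}, and the $K$ non-zero ones are \emph{active}. Each ball is placed, independently, in a uniformly random set of $d$ out of $M$ \emph{bins}. Let $\mat{H}\in\{0,1\}^{M\times n}$ be the incidence matrix. A bin whose row of $\mat{H}$ is $\vect{h}$ has its own group of measurements, which depend on $\vect{s}$ only through the \emph{true signal} $\vect{x}=\DIAG{\vect{h}}\vect{s}$. The bin is a \emph{singleton} or a \emph{doubleton} if it holds exactly one or exactly two active balls.

Write $\hat{\vect{x}}\sim\vect{x}$ if the two vectors differ by a scalar factor of modulus one, and let $\vect{e}_l$ be the $l$th standard basis vector. The decoder needs two subroutines. One proposes some of the balls in a bin as \emph{candidates}. The other \emph{checks} a hypothesis $\hat{\vect{x}}\in\SET^n$, that is, it tries to decide whether $\hat{\vect{x}}\sim\vect{x}$. Decoding has three stages, with all ties broken by a fixed rule.
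\begin{enumerate}
\item In each bin, check $u\varepsilon\vect{e}_l$ for every candidate $l$ and every $u\in[L_m]$. If the check passes, ball $l$ is \emph{found}, with magnitude $\rho_l=u\varepsilon$.
\item In each bin with exactly two found balls $j,k$, check $\rho_j\vect{e}_j+\omega\rho_k\vect{e}_k$ for every $L_p$th root of unity $\omega$. If the check passes, join $j$ and $k$ by an edge with relative phase $\omega$. Take a largest component of this graph, give one of its balls phase zero, and propagate the phases along a spanning tree. These balls now have values and are called \emph{colored}.
\item Repeat the following for a constant number of rounds. In each bin that holds a colored ball, let $\hat{\vect{x}}_c$ be the vector of the values of its colored balls. Check $\hat{\vect{x}}_c+z\vect{e}_l$ for every uncolored candidate $l$ and every non-zero $z\in\SET$. If the check passes, color $l$ with the value $z$.
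\end{enumerate}
The output is the list of colored balls and their values. Our results hold for any constant number of rounds in Stage 3, including zero.

\section{Main Results}
We may assume $p\le1/2$. Fix a positive integer $d$, and the number of bins, so that
\begin{equation}\label{eq:d}
e^{p^2d/25}\ge32d,\qquad M=dK .
\end{equation}
The following statements hold for every signal in the model of Section~\ref{sec:model}.

\begin{theorem}\label{thm:lin}
For every fixed $p>0$, the almost-linear scheme uses $\Theta(K\log n)$ measurements and $\Theta(n\log n)$ time, and recovers a fraction $1-p$ of $\vect{s}$ with probability $1-\BIGO(1/n)$.
\end{theorem}

\begin{theorem}\label{thm:sub}
There is a constant $C$ such that, for every fixed $p>0$ and every $Q\ge C\log\log n$, the sublinear scheme with parameter $Q$ uses $\Theta(KQ\log n)$ measurements and time, and recovers a fraction $1-p$ of $\vect{s}$ with probability $1-\BIGO(1/n)$.
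\end{theorem}

Since $K\le n$, these contain Theorems 1 and 2 of \cite{YLPR}, the latter being the case $Q=\Theta(\log^2n)$. The next two sections describe the schemes, and Appendices \ref{app:lin} and \ref{app:sub} prove the theorems.

\section{Almost-linear Scheme}

\subsection{Design of Measurements}
The \emph{test matrix} $\mat{A}_0\in\CMP^{P\times n}$ is independent of $\mat{H}$ and has independent entries. Each is zero with probability $1/2$ and otherwise uniform on the unit circle. A bin is measured by $\mat{A}_0\DIAG{\vect{h}}$. From now on $\vect{a}_i\HET$ denotes the $i$th row of $\mat{A}_0$, so the \emph{test measurements} of the bin are
\[
y_i=|\vect{a}_i\HET\vect{x}|^2+w_i,\qquad i\in[P].
\]

\subsection{Decoding Algorithm}
Every ball in a bin is a candidate. Fix a threshold $t_0\in(\mu,\Delta/24]$, which is possible by \eqref{eq:snr}. The check is the \emph{energy test}, which accepts $\hat{\vect{x}}$ if and only if
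\begin{equation}\label{eq:test}
\frac1P\sum_{i=1}^P\Big|\,y_i-|\vect{a}_i\HET\hat{\vect{x}}|^2\Big|<t_0 .
\end{equation}

\begin{lemma}\label{lem:energy}
There is a constant $c>0$ such that, for any fixed $\vect{x},\hat{\vect{x}}\in\SET^n$, the energy test decides whether $\hat{\vect{x}}\sim\vect{x}$ with error probability at most $4e^{-cP}$.
\end{lemma}

We take $P=\lceil(2/c)\ln n\rceil$, so that a test errs with probability at most $4/n^2$.

The second lemma says that Stages 1 and 2 reach almost all active balls. With the sublinear scheme in mind, it allows Stage 1 to work only in some of the bins, which we call quiet.

\begin{lemma}\label{lem:graph}
Assume \eqref{eq:d} and $K\ge6/p$. Suppose that each bin is \emph{quiet} with probability at least $1/2$, independently of the other bins and of $\mat{H}$. Let $V$ be the set of active balls that lie in a quiet singleton. Let $G$ be the graph on $V$ in which two balls are adjacent if they share a doubleton. With probability at least $1-2^{-K}$, some component of $G$ has more than $(1-p)K$ balls.
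\end{lemma}

\section{Sublinear Scheme}\label{sec:sub}

\subsection{Design of Measurements}
This scheme keeps the test measurements and adds others that spell out the index of a ball. Let $R=\lceil\log_2n\rceil$, and let column $l$ of $\mat{B}=\{b_{jl}\}\in\{0,1\}^{R\times n}$ be the binary expansion of $l-1$. Let $\mat{F}_0\in\CMP^{Q\times n}$ have entries uniform on the unit circle, independent of each other and of everything else. With $\vect{b}_j$ the $j$th row of $\mat{B}$, write $\vect{f}_{j,i}\HET$ for the $i$th row of $\mat{F}_0\DIAG{\vect{b}_j}$. The \emph{index measurements} of a bin are
\[
y_{j,i}=|\vect{f}_{j,i}\HET\vect{x}|^2+w_{j,i},\qquad j\in[R],\ i\in[Q].
\]

\subsection{Decoding Algorithm}
The check is still \eqref{eq:test}, but a visit to a bin now produces at most one candidate. Fix a threshold $t_1\in(0,\varepsilon^2/2)$, and put $\hat{\vect{x}}_c=\vect{0}$ in Stage 1. For $j\in[R]$, set
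\begin{equation}\label{eq:index}
\tilde b_j=0\ \text{ if }\ \Big|\frac1Q\sum_{i=1}^Q\big(y_{j,i}-|\vect{f}_{j,i}\HET\hat{\vect{x}}_c|^2\big)\Big|<t_1,
\qquad \tilde b_j=1\ \text{ otherwise}.
\end{equation}
The candidate is the ball whose column of $\mat{B}$ is $(\tilde b_j)_{j\in[R]}$, provided that this ball exists and lies in the bin.

A wrong candidate does no harm, because the energy test rejects it. By Lemma~\ref{lem:graph}, we therefore only need \eqref{eq:index} to succeed in a singleton, and only with probability $1/2$.

\begin{thebibliography}{99}\small
\bibitem{YLPR} D. Yin, K. Lee, R. Pedarsani, and K. Ramchandran, ``Fast and robust compressive phase retrieval with sparse-graph codes,'' in \emph{Proc. IEEE ISIT}, 2015, pp. 2583--2587. Full version: arXiv:1606.00531.
\bibitem{PhaseCode} R. Pedarsani, D. Yin, K. Lee, and K. Ramchandran, ``PhaseCode: Fast and efficient compressive phase retrieval based on sparse-graph codes,'' \emph{IEEE Trans. Inf. Theory}, 2017. arXiv:1408.0034.
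\bibitem{SUPER} S. Cai, M. Bakshi, S. Jaggi, and M. Chen, ``SUPER: Sparse signals with unknown phases efficiently recovered,'' arXiv:1401.4269, 2014.
\bibitem{IVW1} M. Iwen, A. Viswanathan, and Y. Wang, ``Robust sparse phase retrieval made easy,'' arXiv:1410.5295, 2014.
\bibitem{IVW2} M. Iwen, A. Viswanathan, and Y. Wang, ``Fast phase retrieval from local correlation measurements,'' arXiv:1501.02377, 2015.
\bibitem{Nakos} V. Nakos, ``Almost optimal phaseless compressed sensing with sublinear decoding time,'' arXiv:1701.06437, 2017.
\bibitem{LiNakos} Y. Li and V. Nakos, ``Sublinear-time algorithms for compressive phase retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 11, 2020. arXiv:1709.02917.
\bibitem{EM} Y. C. Eldar and S. Mendelson, ``Phase retrieval: Stability and recovery guarantees,'' arXiv:1211.0872, 2012.
\bibitem{KL} F. Krahmer and Y.-K. Liu, ``Phase retrieval without small-ball probability assumptions,'' arXiv:1604.07281, 2016.
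\bibitem{CTV} K. Costello, T. Tao, and V. Vu, ``Random symmetric matrices are almost surely nonsingular,'' \emph{Duke Math. J.}, vol. 135, 2006.
\bibitem{MU} M. Mitzenmacher and E. Upfal, \emph{Probability and Computing}. Cambridge University Press, 2005.
\bibitem{Ver} R. Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' arXiv:1011.3027, 2010.
\bibitem{CG} X. Chen and D. Guo, ``A generalized LDPC framework for robust and sublinear compressive sensing,'' arXiv:1603.06286, 2016.
\bibitem{LYPPR} X. Li, D. Yin, S. Pawar, R. Pedarsani, and K. Ramchandran, ``Sub-linear time support recovery for compressed sensing using sparse-graph codes,'' arXiv:1412.7646.
\bibitem{Spi} D. A. Spielman, ``Linear-time encodable and decodable error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 6, 1996.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Notations}
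The letter $c$ denotes positive constants that do not depend on $n$ or on the signal. We use Bernstein's inequality in the following form \cite[Section 5.2.4]{Ver}. If $\xi_1,\dots,\xi_N$ are independent real random variables with $\EXP\, e^{|\xi_i|/\kappa}\le2$, then for every $t>0$
\begin{equation}\label{eq:bern}
\mathbb{P}\Big\{\Big|\frac1N\sum_{i=1}^N(\xi_i-\EXP\,\xi_i)\Big|\ge t\Big\}\le2e^{-cN},
\end{equation}
where $c>0$ depends only on $t/\kappa$. In particular, this applies to uniformly bounded variables.

\section{Proof of Theorem \ref{thm:lin}}\label{app:lin}
Consider the \emph{ideal run} of the decoder, in which every check is answered correctly.

\emph{The ideal run succeeds.} Stage 1 finds only active balls, with their true magnitudes. Stage 2 joins exactly those pairs of found balls that share a doubleton, with their true relative phases. So each ball $l$ colored in Stage 2 gets the value $\omega_0s_l$, for a common $L_p$th root of unity $\omega_0$. Stage 3 preserves this: the non-zero vector $\hat{\vect{x}}_c$ agrees with $\omega_0\vect{x}$ on its support, so $\hat{\vect{x}}_c+z\vect{e}_l\sim\vect{x}$ forces $z=\omega_0s_l$. None of this depends on how candidates are proposed.

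In the present scheme, Stage 1 finds the active ball of every singleton. By Lemma~\ref{lem:graph}, with all bins quiet, Stage 2 colors more than $(1-p)K$ balls with probability at least $1-2^{-K}$.

\emph{The actual run follows the ideal run.} Condition on $\mat{H}$. The ideal run then makes a fixed list of checks: $dnL_m$ in Stage 1, at most $ML_p$ in Stage 2, and at most $dnL_mL_p$ in each round of Stage 3. The test matrix and the noise are independent of $\mat{H}$. By Lemma~\ref{lem:energy} and a union bound, the energy test answers all of these $\Theta(n)$ checks correctly with probability $1-\BIGO(1/n)$. In that case the two runs coincide step by step. The failure probability is thus at most $2^{-K}+\BIGO(1/n)=\BIGO(1/n)$.

\emph{Complexity.} There are $MP=\Theta(K\log n)$ measurements. Store $\mat{A}_0\hat{\vect{x}}_c$ for each bin, and update it in $d$ bins whenever a ball is colored. Each update and each check then takes $\Theta(P)$ time. Listing the balls of the bins and searching the graph take $\BIGO(n)$ time. The total is $\Theta(n\log n)$. \qed

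\section{Proof of Lemma \ref{lem:energy}}
Put $\mat{X}=\vect{x}\vect{x}\HET-\hat{\vect{x}}\hat{\vect{x}}\HET$ and $Z_i=\vect{a}_i\HET\mat{X}\vect{a}_i$. The left side of \eqref{eq:test} equals $\frac1P\sum_i|Z_i+w_i|$. Since $t_0>\mu$, inequality \eqref{eq:bern} gives $\frac1P\sum_i|w_i|<t_0$ except with probability $2e^{-cP}$. This settles the case $\hat{\vect{x}}\sim\vect{x}$, in which $\mat{X}=0$.

Suppose now that $\hat{\vect{x}}\nsim\vect{x}$. We claim that
\begin{equation}\label{eq:small}
\EXP\min\{|Z_i|,\Delta\}\ge\Delta/6 .
\end{equation}
Given the claim, \eqref{eq:bern} applied to these independent bounded variables shows that $\frac1P\sum_i|Z_i|\ge\Delta/12\ge2t_0$ except with probability $2e^{-cP}$. When both estimates hold, the test rejects by the triangle inequality.

To prove \eqref{eq:small}, first note that some entry of $\mat{X}$ satisfies $|X_{jk}|\ge\Delta$. If $|x_j|\ne|\hat x_j|$ for some $j$, then $|X_{jj}|\ge\varepsilon^2\ge\Delta$. Otherwise the ratios $\omega_j=\hat x_j/x_j$ on the common support are $L_p$th roots of unity, not all equal. For $\omega_j\ne\omega_k$ we get $|X_{jk}|=|x_jx_k|\,|\omega_j-\omega_k|\ge2\varepsilon^2\sin(\pi/L_p)\ge\Delta$.

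Fix such an entry, allowing $j=k$. We may generate the coordinates of $\vect{a}_i$ as $\frac12(\sigma_l+\tau_l)e^{\IMG\theta_l}$, $l\in[n]$, where the signs $\sigma_l,\tau_l\in\{\pm1\}$ and the angles $\theta_l$ are uniform and independent. Then
\[
Z_i=\frac14\sum_{l,l'}(\sigma_l+\tau_l)(\sigma_{l'}+\tau_{l'})X_{ll'}e^{\IMG(\theta_{l'}-\theta_l)} .
\]
Multiply by $\sigma_j\tau_k$ and sum over these two signs, keeping all other variables fixed. Only the monomial $\sigma_j\tau_k$ of $Z_i$ survives. Since $\mat{X}$ is Hermitian, we obtain, both for $j\neq k$ and for $j=k$,
\[
\sum_{\sigma_j,\tau_k\in\{\pm1\}}\sigma_j\tau_kZ_i=2\,\mathrm{Re}\big(X_{jk}e^{\IMG(\theta_k-\theta_j)}\big).
\]
If $j=k$, the right side always has modulus at least $\Delta$. If $j\ne k$, it does so with probability at least $2/3$, because $|\cos\theta|\ge1/2$ on two thirds of the circle. Whenever it does, the four equally likely values of $|Z_i|$ sum to at least $\Delta$, and hence so do the four values of $\min\{|Z_i|,\Delta\}$. The expectation in \eqref{eq:small} is therefore at least $\frac23\cdot\frac\Delta4=\frac\Delta6$. \qed

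\section{Proof of Lemma \ref{lem:graph}}
Only the $K$ active balls matter, so we ignore the others. Let $q=\lfloor pK/2\rfloor$, so that $pK/3\le q\le K/4$. We show that, with probability at least $1-2^{-K}$,
\begin{enumerate}
\item[(a)] every set $S$ of $q$ balls contains the ball of some quiet singleton, and
\item[(b)] for any two disjoint sets $S,T$ of $q$ balls, some doubleton has one ball in each.
\end{enumerate}

First consider the model in which each ball enters each bin independently with probability $1/K$. The bins are then independent. For fixed $S$ and $T$, a given bin is a witness for (a), respectively (b), with probability at least
\[
\frac12\cdot\frac qK\Big(1-\frac1K\Big)^{K-1}\ge\frac{p}{6e},
\qquad\text{respectively}\qquad
\frac{q^2}{K^2}\Big(1-\frac1K\Big)^{K-2}\ge\frac{p^2}{9e}.
\]
Both bounds exceed $p^2/25$. There are $dK$ bins, and at most $2^K+3^K\le4^K$ choices of $S$ or $(S,T)$. So in this model (a) or (b) fails with probability at most $4^Ke^{-p^2dK/25}$.

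The actual model is this one conditioned on every ball entering exactly $d$ bins. The number of bins that a ball enters is binomial, with mean and mode $d$. By Markov's inequality it lies in $\{0,\dots,2d-1\}$ with probability at least $1/2$, so it equals its mode with probability at least $1/(4d)$. The conditioning event thus has probability at least $(4d)^{-K}$. By \eqref{eq:d}, in the actual model (a) or (b) fails with probability at most
\[
\big(16d\,e^{-p^2d/25}\big)^K\le2^{-K}.
\]

Now assume (a) and (b). By (a), $|V|>K-q$. Collect components of $G$, largest first, until their union $U$ has at least $q$ balls. No edge leaves $U$, so (b) gives $|V\setminus U|<q$. Hence $|U|>K-2q\ge2q$. If every component had fewer than $q$ balls, we would have stopped with $|U|<2q$. So we stopped after the first component, and it has more than $K-2q\ge(1-p)K$ balls. \qed

\section{Proof of Theorem \ref{thm:sub}}\label{app:sub}
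For a given bin, let $\bar w_j=\frac1Q\sum_iw_{j,i}$. Call the bin \emph{quiet} if $|\bar w_j|<t_1$ for all $j\in[R]$. These events are independent across bins and independent of $\mat{H}$. By \eqref{eq:bern}, each has probability at least $1-2Re^{-cQ}$, which is at least $1/2$ when $Q\ge C\log\log n$ for a suitable constant $C$.

Take a quiet singleton with active ball $l$. The entries of $\mat{F}_0$ have modulus one, so in Stage 1 the average in \eqref{eq:index} is exactly
\[
b_{jl}|s_l|^2+\bar w_j .
\]
Since $|s_l|^2\ge\varepsilon^2>2t_1$, every bit is read correctly and the candidate is $l$. The ideal run therefore finds every ball of $V$, and its graph in Stage 2 contains $G$. By Lemma~\ref{lem:graph}, it colors more than $(1-p)K$ balls with probability at least $1-2^{-K}$. All of its values are correct, as shown in Appendix~\ref{app:lin}.

Now condition on $\mat{H}$, $\mat{F}_0$ and the noise in the index measurements. This fixes the $\BIGO(K)$ checks of the ideal run, and does not affect $\mat{A}_0$ or the noise in the test measurements. By Lemma~\ref{lem:energy}, the actual run coincides with the ideal run except with probability $\BIGO(K/n^2)$. The failure probability is again $\BIGO(1/n)$.

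There are $M(P+RQ)=\Theta(KQ\log n)$ measurements. The decoder makes $\Theta(K)$ visits to bins and colors $\BIGO(K)$ balls. Store the products $\vect{a}_i\HET\hat{\vect{x}}_c$ and $\vect{f}_{j,i}\HET\hat{\vect{x}}_c$ for each bin, as before. Each visit and each coloring then takes $\BIGO(P+RQ)$ time. Only the $d$ bins of a candidate are ever looked up in $\mat{H}$. Keeping the found and colored balls in a search tree, and searching the graph, take $\BIGO(K\log K)$ time. Stage 1 reads every index measurement, so the total is $\Theta(KQ\log n)$. \qed

\begin{remark}
The factor $\log\log n$ disappears if the indices are protected by a code, as is done for linear measurements in \cite{CG,LYPPR}. Spielman \cite{Spi} constructs binary codes of constant rate that can be encoded, and decoded from a constant fraction $\gamma>0$ of errors, in linear time. Use $n$ such codewords, of length $R=\Theta(\log n)$, as the columns of $\mat{B}$, and decode $(\tilde b_j)$ to get the candidate. Call a bin quiet if $|\bar w_j|\ge t_1$ for at most $\gamma R$ values of $j$. By \eqref{eq:bern} and Markov's inequality, this has probability at least $1-2e^{-cQ}/\gamma$, which is at least $1/2$ for a constant $Q$. The rest of the proof is unchanged, and this variant takes $\Theta(K\log n)$ measurements and time.
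\end{remark}

\end{document}
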